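# Best-case bounds for randomized G-optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized design draws its $n$ experiments independently from a distribution on a finite subset of $\mathbb R^d$. Rizk, Colin, Thomas and Draief bounded the resulting loss for the G-criterion, and refined their bound with a dimension that adapts to the set of experiments. We ask how far any such refinement can go. Let $d\to\infty$ and $n/d\to\infty$, at a fixed confidence level. We prove that on *every* set of experiments, sampling from a G-optimal distribution has relative loss at least
$$(1-o(1))\left(\frac dn+\frac2d\,\psi\Big(\frac{d^2\log d}{n}\Big)\right),$$
where the explicit function $\psi$ describes the rarest of $d(d+1)/2$ equally likely coupons. The bound behaves like $d/n$ for $n\ll d^2$, stays at $2/d$ for $d^2\ll n\le d^2\log d$, and becomes $\sqrt{8\log d/n}$ for $n\gg d^2\log d$. When $d$ is a power of 4, mutually unbiased bases attain it, constant included, for all $n\gg d$. In the other dimensions, orthogonal arrays attain it when $n\ll d^2/\log d$ or $n\gg d^2\log d$. We also give the corresponding bound for arbitrary sampling distributions, which is sharp in the same cases.

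## 1 Introduction

An experimental design specifies which measurements to make in order to estimate a parameter. In linear regression, the G-criterion judges a design by its largest predicted variance over the available experiments. It is used, for instance, for best arm identification in linear bandits [13]. Its convex relaxation returns a distribution over the experiments, and the simplest way to obtain an actual design is to sample from that distribution.

Rizk, Colin, Thomas and Draief [12] analyzed this strategy. They bounded its relative loss by $C\sqrt{\log(d/\delta)/n}+o(1/\sqrt n)$, with $C$ depending on the experiments, and then replaced $d$ by a smaller quantity derived from the intrinsic dimension. After a change of coordinates, the matrix Chernoff inequality gives a loss $O(\sqrt{d\log(d/\delta)/n})$ on every set once $n\gg d\log(d/\delta)$. That inequality is known to be sharp for an orthonormal basis [14, Ch. 5]. But one bad set does not limit a bound that adapts to the set. For that purpose we need a lower bound valid on all sets.

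The closest result of this kind that we know is due to Mourtada [10, Cor. 1]. It implies that the expected loss is at least $(d-1)/(n-d+1)$ for every distribution. His bound concerns the average predicted variance, and it decays like $1/n$. It also says nothing about confidence bounds on a finite set, where the expected loss is infinite.

In this paper we prove a lower bound that holds for every set and every sampling distribution, as $d$ and $n/d$ tend to infinity. It is asymptotically exact when $d$ is a power of 4, and in the other dimensions outside a logarithmic window around $n=d^2$. It exceeds Mourtada's bound by an unbounded factor when $n\gg d^2$. In that range it also separates sampling from deterministic selection, since local search has loss at most $(d-1)/(n-d+1)$ on every set [8].

Section 2 fixes the setting. Section 3 states the results, and Section 4 describes the extremal sets. The proofs are in the appendices.

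## 2 Preliminaries

### 2.1 Definitions and notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $|b|\le1$, let
$$h(b)=b+(1-b)\log(1-b)=\sum_{k\ge2}\frac{b^k}{k(k-1)} .$$
On $[0,1]$ this is the rate function of the Poisson lower tail, and it increases from 0 to 1. For $s>0$, define $\psi(s)\in(0,1]$ by
$$h(\psi(s))=\min(s,1).$$
Thus $\psi(s)\sim\sqrt{2s}$ as $s\to0$, and $\psi(s)=1$ for $s\ge1$.

### 2.2 Randomized design for linear regression

A *set of experiments* is a finite set $\mathcal X$ spanning $\mathbb R^d$. For a distribution $\mu$ on $\mathcal X$, put $M(\mu)=\int xx^\top d\mu(x)$. A design with information matrix $S$ has G-criterion $f_G(S^{-1})=\max_{x\in\mathcal X}x^\top S^{-1}x$.

By the Kiefer–Wolfowitz theorem [6], the relaxed optimum for $n$ experiments is $f^\star_{G,n}=d/n$. A distribution is G-optimal if and only if $x^\top M(\mu)^{-1}x\le d$ on $\mathcal X$, and equality then holds on its support.

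Let $y_1,\dots,y_n$ be independent with law $\mu$, and let $S_n=\sum_iy_iy_i^\top$. The *loss* is
$$R_n=f_G(S_n^{-1})/f^\star_{G,n}-1\ \ge0,$$
with $R_n=\infty$ if $S_n$ is singular. We denote by $\varepsilon_{n,\delta}(\mathcal X,\mu)$ the least $\varepsilon\in[0,\infty]$ such that $\mathbb P(R_n\le\varepsilon)\ge1-\delta$. This is the best guarantee that any analysis of the pair $(\mathcal X,\mu)$ could give.

Our asymptotic statements concern sequences $(d,n,\delta)$ such that, for some fixed $a>1$,
$$d\to\infty,\qquad n/d\to\infty,\qquad d^{-a}\le\delta\le1-1/a. \tag{H}$$
There is no upper limit on $n$. The next bound shows that $n/d\to\infty$ is necessary for the loss to vanish.

**Proposition 2.1.** *For all $\mathcal X$, $\mu$, $n\ge d$ and $\varepsilon\ge0$, one has $\mathbb P(R_n\le\varepsilon)\le2(n\varepsilon+1)/d$.*

## 3 Best-case convergence analysis

Set
$$D=\frac{d(d+1)}2,\qquad\tau=\log\frac D\delta,\qquad s=\frac{D\tau}n,\qquad\rho^\star=\frac dn+\frac2d\,\psi(s).$$

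**Theorem 3.1.** *Assume (H). Uniformly over all sets of experiments $\mathcal X\subset\mathbb R^d$ and all G-optimal distributions $\mu^\star$ on $\mathcal X$,*
$$\varepsilon_{n,\delta}(\mathcal X,\mu^\star)\ge(1-o(1))\,\rho^\star .$$
*Conversely, there are pairs $(\mathcal X,\mu^\star)$, depending only on $d$, with $\varepsilon_{n,\delta}(\mathcal X,\mu^\star)\le(1+o(1))\rho^\star$ in each of the following cases:*

1. *$d$ is a power of 4;*
2. *$d$ is arbitrary, and $n\ll d^2/\log d$ or $n\gg d^2\log d$.*

For fixed $\delta$ we have $s\sim d^2\log d/n$, which gives four regimes.

| Sample size | Asymptotic value of $\rho^\star$ |
|---|---|
| $d\ll n\ll d^2$ | $d/n$ |
| $d^2\ll n\le d^2\log d$ | $2/d$ |
| $n\sim\alpha d^2\log d$, $\alpha>1$ | $2\psi(1/\alpha)/d$ |
| $n\gg d^2\log d$ | $\sqrt{8\log d/n}$ |

The last regime limits refinements of the kind proposed in [12]. Suppose that $\varepsilon_{n,\delta}\le C\sqrt{\log(\tilde d/\delta)/n}+o(1/\sqrt n)$ as $n\to\infty$, where $C$ and $\tilde d$ may depend on $\mathcal X$ in any way. Since $n$ can be taken arbitrarily large in (H), we must have, as $d\to\infty$,
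$$C^2\log(\tilde d/\delta)\ge(4-o(1))\log(D/\delta).$$

The second regime produces a jump in the sample size. The following statement comes from solving $\rho^\star=c/d$ for $n$, with Proposition 2.1 excluding $n=O(d)$.

**Corollary.** *Fix $\delta\in(0,1)$ and $c>0$, and let $d\to\infty$. On every set of experiments, $\varepsilon_{n,\delta}(\mathcal X,\mu^\star)\le c/d$ requires*
$$n\ge(1-o(1))\frac{d^2}{c-2}\quad\text{if }c>2,\qquad n\ge(1-o(1))\frac{d^2\log d}{h(c/2)}\quad\text{if }c<2.$$
*Both bounds are asymptotically attained when $d$ is a power of 4.*

### 3.1 Arbitrary sampling distributions

One may try to do better by sampling from a distribution that is not G-optimal, possibly tuned to $n$ and $\delta$. This replaces $\psi(s)/s$ by its lower convex envelope.

**Definition 3.1.** For $s>0$, let
$$\Psi(s)=\inf_\Theta\ \mathbb E\big[\psi(s\Theta)/\Theta\big],$$
where $\Theta$ ranges over positive, finitely valued random variables of mean 1. Put $\rho=\frac dn+\frac2d\Psi(s)$.

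**Theorem 3.2.** *Assume (H). Uniformly over all sets of experiments $\mathcal X\subset\mathbb R^d$ and all distributions $\mu$ on $\mathcal X$,*
$$\varepsilon_{n,\delta}(\mathcal X,\mu)\ge(1-o(1))\,\rho .$$
*In cases 1 and 2 of Theorem 3.1, $\inf_{\mathcal X,\mu}\varepsilon_{n,\delta}(\mathcal X,\mu)=(1+o(1))\rho$.*

Lemma A.1 shows that $\Psi\sim\psi$ at 0 and at infinity, while $\Psi(1)<\psi(1)$. So a suboptimal distribution can improve the best-case constant, but the two bounds differ only when $n$ is of order $d^2\log d$.

Here is the idea of the lower bounds. The matrices $xx^\top$ lie in a space of dimension $D$. For each experiment $x$, we perturb $\mu$ so that its second moments change as if some mass had been removed at $x$. This is possible even when $\mu(x)$ is tiny. The average removed mass is about $\Psi(s)/D$, and the perturbation raises the normalized variance at $x$ by about $d$ times that mass. We then show that, for $x$ drawn from $\mu$, the perturbation is too weak to be detected at level $\delta$. Hence the same increase must already occur somewhere under $\mu$.

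The perturbations use a fixed-point equation of the type found in Maronna's scatter estimators [9] and in Lewis's change of density [7]. The detection step is a martingale form of the truncated second moment method of minimax testing [5].

## 4 Extremal examples

Both families below are classical. What we add is their exact loss, and the rescaled variant used for Theorem 3.2.

**Kerdock bases.** If $d$ is a power of 4, then $\mathbb R^d$ contains $J=d/2+1$ orthonormal bases $\mathcal B_1,\dots,\mathcal B_J$ such that $\langle u,u'\rangle^2=1/d$ whenever $u,u'$ belong to different bases [3, 4]. The uniform distribution on their union is G-optimal and gives case 1 of Theorem 3.1.

In this example, the variance at $u$ is governed by the number of times $u$ itself is drawn. There are about $D$ vectors, and the plateau at $2/d$ lasts until all of them have been collected. For Theorem 3.2, we give the bases unequal probabilities and slightly unequal lengths.

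**Orthogonal arrays.** For any $d$, let $2^{m-1}\le d<2^m$ and choose distinct nonzero $\alpha_1,\dots,\alpha_d\in\mathbb F_{2^m}$. Consider the vectors
$$\big((-1)^{\operatorname{Tr}(b\alpha_j+c\alpha_j^3)}\big)_{j\le d},\qquad b,c\in\mathbb F_{2^m}.$$
There are at most $4d^2$ of them. Under the uniform distribution, any four coordinates are independent uniform signs [1]. This distribution is G-optimal and gives case 2.

Sampling from structured systems with bounded fourth moments is also studied by Tropp [15, Sec. 4], for the smallest eigenvalue. Here a smallest-eigenvalue bound only serves to control a remainder.

## 5 Conclusion

In high dimension, independent sampling for the G-criterion incurs a loss governed by a coupon collector problem with $d(d+1)/2$ coupons, whatever the experiments. As functions of $(d,n,\delta)$ under (H), our bounds cannot be increased by any constant factor. For $d$ not a power of 4, we have not proved that they are attained when $d^2/\log d\lesssim n\lesssim d^2\log d$. Our construction in that range uses about $d/2$ real mutually unbiased bases.

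## A Lower bounds by change of measure

### A.1 Additional notations

The loss is invariant under invertible linear maps, so we work in coordinates where $M(\mu)=I$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Put $\Sigma=S_n/n$, $\Delta=I-\Sigma$, and
$$e(x)=\frac{\|x\|^2}d-1,\qquad F_1(x)=e(x)+\frac{x^\top\Delta x}d,\qquad F_2(x)=\frac{x^\top\Delta\Sigma^{-1}\Delta x}d .$$
When $\Sigma$ is invertible, $\Sigma^{-1}=I+\Delta+\Delta\Sigma^{-1}\Delta\succeq I+\Delta$. Therefore
$$R_n=\max_{x\in\mathcal X}\big(F_1(x)+F_2(x)\big),\qquad F_2(x)\ge\max\Big(0,\frac{x^\top(\Delta^2+\Delta^3)x}d\Big). \tag{1}$$

### A.2 Useful lemmas

**Lemma A.1.** *The functions $\psi$ and $\Psi$ are concave and nondecreasing, $\Psi(1)<1$, and*
$$\frac{\sqrt{2s}}{1+\sqrt{2s}}\le\Psi(s)\le\psi(s)\le\min(1,\sqrt{2s}).$$

*Proof.* Since $h$ is convex and increasing on $[0,1]$, $\psi$ is concave and nondecreasing. So is $\Psi$, as an infimum of such functions. The upper bounds follow from the choice $\Theta=1$ and from $h(b)\ge b^2/2$ on $[0,1]$.

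The inequality $h(b)\le b^2/(2(1-b)^2)$ on $[0,1)$ gives
$$\frac{\psi(s\theta)}\theta\ge\frac{\sqrt{2s}}{\sqrt\theta+\sqrt{2s}\,\theta}.$$
The right side is convex in $\theta$, so Jensen's inequality gives the lower bound.

Finally, let $\Theta=1\pm t$ with equal probabilities and $c=1-\psi(1-t)$. Then $t=c+c\log(1/c)$, so $t^2=o(c)$ as $t\to0$. Hence $\Psi(1)\le1-c/2+O(t^2)<1$ for small $t$. ∎

In particular, $\psi(\theta s)\ge\theta\psi(s)$ and $\Psi(\theta s)\ge\theta\Psi(s)$ for $0<\theta\le1$. Under (H), for large $d$,
$$\frac1{\sqrt n}\le\rho\le\rho^\star\le2\rho,\qquad\frac2d\psi(s)\le3\sqrt{\frac\tau n},\qquad\tau\asymp\log d. \tag{2}$$
For the first inequality, use $\rho\ge d/n$ if $n\le d^2$, and $\rho\ge\min(1/d,\sqrt{\tau/n})$ otherwise.

The next lemma constructs the perturbations of $\mu$.

**Lemma A.2.** *Let $M(\mu)=I$, $\kappa>0$, $0<\eta<1/8$ and $D\ge\eta^{-2}$. To each $x$ in the support of $\mu$ one can assign a number $r_x>0$ and a probability density $f_x=1-g_x$ with respect to $\mu$, such that:*

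*(a) $M_x:=M(f_x\mu)=I-r_x(xx^\top-I)$.*

*(b) $\eta\le f_x\le3$, $\ \int f_x\log f_x\,d\mu\le\kappa$, and $\|g_x\|_\mu^2\le2\kappa$.*

*(c) With $B=2\kappa/(\eta D)$, all real coefficients $\alpha_x$ satisfy*
$$\Big\|\int\alpha_xg_x\,d\mu(x)\Big\|_\mu^2\le B\int\alpha_x^2\,d\mu(x).$$

*(d) $r_x\le\psi(\kappa D)/(\eta D)$ for every $x$, and*
$$\int r_x\,d\mu(x)\ge(1-3\eta)\frac{\Psi(\kappa D)}D,\qquad\mu\Big\{x:r_x\ge(1-4\eta)\frac{\psi(\kappa D)}D\Big\}\ge\frac\eta2 .$$

*Proof.* Let $\phi(x)=(1,xx^\top)$. As $x$ ranges over the support, these nonzero vectors span a Euclidean space of dimension $N\le D+1$.

*Choice of weights.* For $z>0$, put $\gamma(z)=\psi(\kappa z)^2/z$. Since $h(b)/b^2$ increases on $(0,1]$ from $1/2$, the function $\gamma$ is nonincreasing and at most $2\kappa$. The map $z\mapsto z/\gamma(z)$ is a continuous increasing bijection of $(0,\infty)$, equal to $z^2$ for large $z$. Let $\zeta$ be its inverse, and set $\Phi(q)=\int_0^q\gamma(\zeta(t))\,dt$. Then $\Phi(q)\sim2\sqrt q$ at infinity.

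On positive definite operators $T$ of the span, consider
$$T\longmapsto\int\Phi(\langle\phi,T\phi\rangle)\,d\mu-\log\det T .$$
For large $T$, the integral is at least a positive multiple of $\|T\|^{1/2}$. So this function tends to infinity when $T$ becomes unbounded or singular, and it has a minimizer $T$. Write
$$q_x=\langle\phi(x),T\phi(x)\rangle,\qquad z_x=\zeta(q_x),\qquad\gamma_x=\gamma(z_x),$$
so that $z_x=\gamma_xq_x$. The first-order condition is
$$T^{-1}=\int\gamma_x\,\phi(x)\otimes\phi(x)\,d\mu(x). \tag{3}$$
Multiplying by $T$ and taking traces gives $\int z_x\,d\mu(x)=N$.

Define $k_x(y)=\gamma_y\langle\phi(x),T\phi(y)\rangle$. By (3) and Cauchy–Schwarz,
$$\int k_x\phi\,d\mu=\phi(x),\qquad\int\frac{k_x(y)^2}{\gamma_y}\,d\mu(y)=q_x,\qquad|k_x(y)|\le\sqrt{q_x}\,\psi(\kappa z_y). \tag{4}$$
In particular, $\int k_x\,d\mu=1$.

*The densities.* Let $D'=(1+\eta)D+1\le(1+2\eta)D$ and $\bar z_x=z_x+D'-N$. Then $\bar z_x\ge\max(z_x,\eta D)$, and $\bar z$ has mean $D'$. Set $t_x=\psi(\kappa\bar z_x)/\bar z_x$. We have $t_x\le1/(\eta D)\le\eta$. Since $t_x^2=\gamma(\bar z_x)/\bar z_x$, we also have
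$$t_x^2q_x\le1,\qquad t_x^2\le\frac{\gamma_x}{\eta D}. \tag{5}$$

By (4) and (5), $|t_xk_x(y)|\le b_y:=\psi(\kappa z_y)\le1$. Hence $f_x^0=(1-t_xk_x)/(1-t_x)$ is a probability density. Define $f_x=\eta+(1-\eta)f_x^0$. Then $\eta\le f_x\le3$, and
$$g_x=r_x(k_x-1),\qquad r_x=\frac{(1-\eta)t_x}{1-t_x}\in[(1-\eta)t_x,\ t_x].$$
Property (a) follows from (4).

For (b), the series of $h$ gives $h(t)\le t^2h(b)/b^2$ when $|t|\le b\le1$. Moreover $h(b_y)/b_y^2\le\kappa z_y/b_y^2=\kappa/\gamma_y$. Thus $\int h(t_xk_x)\,d\mu\le\kappa t_x^2q_x\le\kappa$, and
$$\int f_x^0\log f_x^0\,d\mu=\frac{\int h(t_xk_x)\,d\mu-h(t_x)}{1-t_x}\le\frac\kappa{1-\eta}.$$
Convexity gives the entropy bound for $f_x$. Also $\|g_x\|_\mu^2\le t_x^2\|k_x\|_\mu^2\le2\kappa t_x^2q_x\le2\kappa$.

For (c), let $\Pi$ be the operator on $L^2(\mu)$ with kernel $\sqrt{\gamma_x\gamma_y}\,\langle\phi(x),T\phi(y)\rangle$. By (3), it is an orthogonal projection. The function $\int\alpha_xg_x\,d\mu(x)$ equals $\sqrt\gamma\,\Pi(\alpha r/\sqrt\gamma)$ minus its mean. Its squared norm is therefore at most $2\kappa\int\alpha^2r^2/\gamma\,d\mu$, and (5) gives (c).

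For (d), note that $\psi(\kappa z)/z$ is nonincreasing. With $\bar z_x\ge\eta D$, this gives the upper bound on $r_x$. Definition 3.1 with $\Theta=\bar z/D'$ gives $\int t_x\,d\mu\ge\Psi(\kappa D')/D'$, which yields the bound on the mean. By Markov's inequality, $\bar z_x\le(1+\eta)D'$ on a set of mass at least $\eta/2$. On this set $t_x\ge\psi(\kappa D)/((1+\eta)D')$, which yields the last claim. ∎

We write $\mathbb P_x$ and $\mathbb E_x$ when the sample is i.i.d. with law $f_x\mu$. The following lemma compares these laws, averaged over $x$, with $\mathbb P$.

**Lemma A.3.** *In the setting of Lemma A.2, let $G$ be a subset of the support, and let $\Lambda\ge1$ and $w>0$. For $x\in G$, let*
$$W_x=m_x+n^{-1/2}\sum_{i=1}^n\xi_x(y_i),$$
*where $|m_x|\le w$ and the function $v_x=f_x\xi_x$ satisfies $\int v_x\,d\mu=0$ and $\|v_x\|_\mu\le w$. Put*
$$\bar v=\int_Gv_x\,d\mu(x),\qquad\beta=\max_{x\in G}\ \mathbb P_x\Big(\max_{i\le n}\prod_{j\le i}f_x(y_j)>\Lambda\Big).$$
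*Then every event $A$ satisfies*
$$\Big|\int_G\mathbb E_x[W_x1_A]\,d\mu(x)-\mathbb P(A)\int_Gm_x\,d\mu(x)\Big|\le2w\sqrt{\frac{2\beta}\eta}+\sqrt{\mathbb P(A^c)\Big(2\|\bar v\|_\mu^2+\frac{6nB\Lambda w^2}\eta\Big)} .$$

*Proof.* We switch off the perturbation when its likelihood ratio exceeds $\Lambda$. Starting from $L_{x,0}=1$ and $W_{x,0}=m_x$, define
$$a_{x,i}=1\{L_{x,i-1}\le\Lambda\},\qquad f_{x,i}=1-a_{x,i}g_x,$$
$$L_{x,i}=L_{x,i-1}f_{x,i}(y_i),\qquad W_{x,i}=W_{x,i-1}+\frac{v_x(y_i)}{\sqrt n\,f_{x,i}(y_i)} .$$
Let $\mathbb Q_x=L_{x,n}\mathbb P$. Under $\mathbb Q_x$, the conditional density of $y_i$ given the past is $f_{x,i}\ge\eta$. So $(W_{x,i})_i$ is a $\mathbb Q_x$-martingale, and
$$\mathbb E[L_{x,i}W_{x,i}^2]\le w^2+w^2/\eta\le2w^2/\eta. \tag{6}$$
Likewise $\mathbb E_xW_x^2\le2w^2/\eta$.

On the event that $\Lambda$ is never exceeded, $\mathbb Q_x$ agrees with $\mathbb P_x$ and $W_{x,n}=W_x$. The complement has probability at most $\beta$ under both laws. By Cauchy–Schwarz,
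$$\big|\mathbb E_x[W_x1_A]-\mathbb E[L_{x,n}W_{x,n}1_A]\big|\le2w\sqrt{2\beta/\eta}. \tag{7}$$

Now put $H_i=\int_GL_{x,i}W_{x,i}\,d\mu(x)$ and $V_i=\int_GL_{x,i}v_x\,d\mu(x)$, the latter being a random element of $L^2(\mu)$. Both are $\mathbb P$-martingales, with increments
$$V_i(y)-V_{i-1}(y)=-\int_Ga_{x,i}L_{x,i-1}v_x(y)\,g_x(y_i)\,d\mu(x),$$
$$H_i-H_{i-1}=-\int_Ga_{x,i}L_{x,i-1}W_{x,i-1}\,g_x(y_i)\,d\mu(x)+\frac{V_{i-1}(y_i)}{\sqrt n}.$$
Apply Lemma A.2(c) conditionally on the past, and use $a_{x,i}L_{x,i-1}^2\le\Lambda L_{x,i-1}$. The first identity gives $\mathbb E\|V_i\|_\mu^2\le\|\bar v\|_\mu^2+nB\Lambda w^2$. By (6), the integral in the second identity has second moment at most $2B\Lambda w^2/\eta$. Summing over $i$,
$$\operatorname{Var}H_n\le2\|\bar v\|_\mu^2+6nB\Lambda w^2/\eta .$$
Finally, $\mathbb EH_n=\int_Gm_x\,d\mu(x)$ and $\operatorname{Cov}(H_n,1_A)^2\le\mathbb P(A^c)\operatorname{Var}H_n$. Combining these facts with (7) proves the lemma. ∎

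The last lemma supplies the term $d/n$.

**Lemma A.4.** *Let $d\to\infty$ and $n/d\to\infty$. Let the $y_i$ be i.i.d. with a law $\nu$ such that $\|y\|^2\le2d$ and $\|M(\nu)-I\|=o(\sqrt{d/n})$. Let $u$ be a unit vector with*
$$\mathbb E\langle u,y\rangle^4=o(d),\qquad\mathbb E\big[\langle u,y\rangle^2\|y\|^2\big]=(1+o(1))d .$$
*Then $\frac nd\,u^\top(\Delta^2+\Delta^3)u\to1$ in probability, where $\Delta=I-S_n/n$.*

*Proof.* Put $Z_i=y_iy_i^\top-M(\nu)$. Then $\Delta=\Delta_0+\Delta_1$, with $\Delta_0=-\frac1n\sum_iZ_i$ and $\Delta_1=I-M(\nu)$. For large $d$ we have $\|Z_i\|\le2d$ and $\mathbb EZ_i^2\preceq4dI$.

The covariance matrix $C$ of $Z_1u$ has trace $(1+o(1))d$. Its norm is $o(d)$, because $v^\top Cv\le(\mathbb E\langle u,y\rangle^4\,\mathbb E\langle v,y\rangle^4)^{1/2}$ and $\mathbb E\langle v,y\rangle^4\le4d$ for unit $v$. Hence
$$\operatorname{Var}\Big\|\sum_iZ_iu\Big\|^2\le n\,\mathbb E\|Z_1u\|^4+2n^2\operatorname{tr}C^2=O(nd^3)+o(n^2d^2)=o(n^2d^2).$$
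Thus $\frac nd\|\Delta_0u\|^2\to1$ in probability. The same holds for $\Delta$, by the bound on $\Delta_1$.

Next expand $n^4\mathbb E\|\Delta_0^2u\|^2=\sum_{i,j,k,l}\mathbb E\langle Z_iZ_ju,Z_kZ_lu\rangle$. A term vanishes if some index occurs only once. The $n$ terms with four equal indices are $O(d^3)$. Each of the remaining terms, at most $3n^2$ in number, is bounded by $\|\mathbb EZ_1^2u\|^2$ or by $\mathbb E\|Z_1Z_2u\|^2$, hence by $16d^2$. Therefore $\|\Delta_0^2u\|=O_{\mathbb P}(d/n)$.

We have $\Delta^2u=\Delta_0^2u+\Delta_0\Delta_1u+\Delta_1\Delta u$, and $\mathbb E\|\Delta_0v\|^2\le4d\|v\|^2/n$ for deterministic $v$. So $\|\Delta^2u\|=O_{\mathbb P}(d/n)$ as well. It follows that $|u^\top\Delta^3u|\le\|\Delta u\|\,\|\Delta^2u\|=o_{\mathbb P}(d/n)$. ∎

### A.3 Proof of the lower bounds in Theorems 3.1 and 3.2

Take an arbitrary sequence of pairs $(\mathcal X,\mu)$, which will give the stated uniformity. Write $\varepsilon=\varepsilon_{n,\delta}(\mathcal X,\mu)$. We may assume $\varepsilon\le\rho^\star$, so that $\varepsilon\le2\rho\to0$. In particular $M(\mu)$ is invertible, and we take $M(\mu)=I$.

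From now on $x$ ranges over the support of $\mu$. Let $A=\{R_n\le\varepsilon\}$, so that $\mathbb P(A)\ge1-\delta\ge1/a$. By (1), $F_1(x)\le\varepsilon$ on $A$. Chebyshev's inequality gives, for any random variable $U$ and any number $t$,
$$U\le t\text{ on }A\quad\Longrightarrow\quad\mathbb EU\le t+\sqrt{a\operatorname{Var}U}. \tag{8}$$

**Step 1: the lengths are nearly equal.** Let $x$ be a longest vector in the support, and $u=x/\|x\|$. On $A$,
$$u^\top\Sigma u\ge\frac1{u^\top\Sigma^{-1}u}\ge\frac{1+e(x)}{1+\varepsilon}.$$
The variable $u^\top\Sigma u$ has mean 1 and variance at most $\|x\|^2/n$. So (8) gives
$$\frac{1+e(x)}{1+\varepsilon}\le1+\sqrt{\frac{ad}n\,(1+e(x))}.$$
Thus $\max e=o(1)$, and $\|x\|^2\le2d$ on the support. Since $\int e\,d\mu=0$ and $e\ge-1$, we also get $\|e\|_\mu\to0$.

**Step 2: most experiments have small fluctuations.** Put
$$\omega=\min(\log d,\ n/d)^{1/4},\qquad G_0=\{x:\mathbb EF_1(x)^2\le\omega^2\rho^2\}.$$
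We first show that $\mathbb P(|F_1(x)|\le\sqrt\omega\,\rho)=o(1)$, uniformly over $x\notin G_0$. The variable $F_1(x)-e(x)$ is a sum of $n$ i.i.d. centered terms bounded by $4d/n\le4\rho$. If its standard deviation is at least $\omega^{3/4}\rho$, the Berry–Esseen theorem bounds the probability by $O(\omega^{-1/4})$. Otherwise $|e(x)|\ge\omega\rho/2$, and Chebyshev's inequality bounds it by $O(\omega^{-1/2})$.

On $A$ we have $\int|F_1|\,d\mu\le2\varepsilon-\int F_1\,d\mu$. The variable $\int F_1\,d\mu=-\frac1n\sum_ie(y_i)$ has $L^2$ norm $\|e\|_\mu/\sqrt n=o(\rho)$. Hence
$$\sqrt\omega\,\rho\,(1/a-o(1))\,\mu(G_0^c)\le\mathbb E\Big[1_A\int|F_1|\,d\mu\Big]\le5\rho,$$
and $\mu(G_0^c)\to0$.

Let $\bar e(x)=d^{-1}\int\langle x,y\rangle^2|e(y)|\,d\mu(y)$. Its mean is $\int(1+e)|e|\,d\mu\to0$. Let $G$ consist of the points of $G_0$ where $\bar e(x)\le(\int\bar e\,d\mu)^{1/2}$. Then $\mu(G^c)\to0$ by Markov's inequality. Using (2), uniformly over $x\in G$,
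$$|e(x)|\le\omega\rho=o(1),\qquad\operatorname{Var}\big(\langle x,y_1\rangle^2/d\big)\le n\omega^2\rho^2=o(d),\qquad\bar e(x)=o(1). \tag{9}$$

We also need to control the discarded points. The function $\chi(y)=d^{-1}\int_{G^c}\langle x,y\rangle^2\,d\mu(x)$ takes values in $[0,2]$ and has mean at most $2\mu(G^c)$. So $\|\chi\|_\mu\to0$. The variable $\int_{G^c}F_1\,d\mu$ has mean $-\int_Ge\,d\mu$ and variance at most $\|\chi\|_\mu^2/n=o(\rho^2)$. On $A$ it is at most $\varepsilon\mu(G^c)=o(\rho)$. By (8),
$$\int_Ge\,d\mu\ge-o(\rho). \tag{10}$$

**Step 3: perturbing the distribution.** Fix $0<\eta<1/8$. Implied constants may now depend on $\eta$. Apply Lemma A.2 with $\kappa=(1-2\eta)\tau/n$, so that $\kappa D=(1-2\eta)s$. By Lemma A.2(d) and (2),
$$dr_x=O\big(\min(\rho,\sqrt{\tau/n})\big). \tag{11}$$
For $x\in G$, define
$$W_x=\frac{F_1(x)+(1-\eta)d/n-\varepsilon}\rho .$$
This has the form required in Lemma A.3, with
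$$\xi_x(y)=\frac{x^\top M_xx-\langle x,y\rangle^2}{d\rho\sqrt n},\qquad m_x=\mathbb E_xW_x .$$
Lemma A.2(a) gives $\mathbb E_x[x^\top\Delta x]=r_x\|x\|^2(\|x\|^2-1)$. Consequently, uniformly on $G$,
$$\rho\,m_x=e(x)+dr_x+(1-\eta)\frac dn-\varepsilon+o(\rho). \tag{12}$$
By (9) and (11), both $|m_x|$ and $\|\xi_x\|_\mu$ are $O(\omega)$. We may therefore take $w=O(\omega)$.

On $A$, (1) and $d/n\le\rho$ give
$$W_x\le\frac{(1-\eta)d/n-F_2(x)}\rho\le1\Big\{\frac{x^\top(\Delta^2+\Delta^3)x}d<(1-\eta)\frac dn\Big\}.$$
We apply Lemma A.4 with $\nu=f_x\mu$ and $u=x/\|x\|$. By (11), $\|M_x-I\|\le2dr_x=o(\sqrt{d/n})$. The fourth moment condition follows from (9) and $f_x\le3$. The remaining condition holds because
$$d^{-1}\,\mathbb E_x\big[\langle u,y_1\rangle^2\|y_1\|^2\big]=u^\top M_xu+O(\bar e(x))=1+o(1).$$
The lemma applies along any choice of $x\in G$, so
$$\max_{x\in G}\ \mathbb E_x[W_x1_A]\le o(1). \tag{13}$$

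**Step 4: returning to $\mathbb P$.** Take $\Lambda=\exp((1-\eta)\tau)$. Under $\mathbb P_x$, the variable $\log f_x(y_i)$ has mean in $[0,\kappa]$. Its variance is at most $6\kappa/\eta^2$, since $|\log f_x|\le|g_x|/\eta$. As $\log\Lambda-n\kappa=\eta\tau$, Kolmogorov's maximal inequality gives $\beta\le6/(\eta^4\tau)$. Hence $w^2\beta\to0$. Moreover,
$$\mathbb P(A^c)\,nB\Lambda w^2\le\frac{2\tau w^2}\eta\cdot\frac{\delta\Lambda}D=\frac{2\tau w^2}\eta\exp(-\eta\tau)\to0 .$$
By Lemma A.3 and (13), any sequence of subsets $G'\subseteq G$ satisfies
$$\Big\|\int_{G'}f_x\xi_x\,d\mu(x)\Big\|_\mu\to0\quad\Longrightarrow\quad\int_{G'}m_x\,d\mu(x)\le o(1). \tag{14}$$
To check the condition on the left, we will use the bound
$$\int_G|\xi_x(y)|\,d\mu(x)\le\frac{1+\|y\|^2/d}{\rho\sqrt n}\le\frac3{\rho\sqrt n}\le3, \tag{15}$$
which holds for every $y$ in the support because $x^\top M_xx\le\|x\|^2$ on $G$.

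**Step 5: arbitrary distributions.** Take $G'=G$ and write $f_x\xi_x=\xi_x-g_x\xi_x$. First,
$$\rho\sqrt n\int_G\xi_x(y)\,d\mu(x)=o(1)-e(y)+\chi(y).$$
The right side tends to 0 in $L^2(\mu)$, and $\rho\sqrt n\ge1$. Second, $\int_Gg_x\xi_x\,d\mu(x)$ is bounded by 6, by (15). Its $L^1(\mu)$ norm is at most $\max_{x\in G}\|g_x\|_\mu\|\xi_x\|_\mu=O(\omega\sqrt\kappa)\to0$. So it too tends to 0 in $L^2(\mu)$.

Thus (14) applies. Together with (10), (11), (12) and $\mu(G^c)\to0$, it gives
$$\varepsilon\ge(1-\eta)\frac dn+d\int r_x\,d\mu(x)-o(\rho)\ge(1-5\eta-o(1))\,\rho .$$
The last inequality uses Lemma A.2(d) and $\Psi((1-2\eta)s)\ge(1-2\eta)\Psi(s)$. Letting $\eta\to0$ proves the lower bound of Theorem 3.2.

**Step 6: G-optimal distributions.** By passing to subsequences, we may assume that $s$ converges in $[0,\infty]$. If the limit is 0 or $\infty$, then $\rho\sim\rho^\star$ by Lemma A.1, and Step 5 suffices. Otherwise $\rho\sqrt n\ge(2/d)\Psi(s)\sqrt{D\tau/s}\to\infty$. By (15), the condition in (14) then holds for every choice of $G'$.

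Choose $G'=\{x\in G:r_x\ge(1-4\eta)\psi(\kappa D)/D\}$, which has mass at least $\eta/2-o(1)$. Then (14) gives $\min_{x\in G'}m_x\le o(1)$. Since $\mu$ is G-optimal, $e=0$ on its support. So (12) yields $\varepsilon\ge(1-6\eta-o(1))\rho^\star$. Letting $\eta\to0$ proves the lower bound of Theorem 3.1. ∎

### A.4 Proof of Proposition 2.1

We adapt the leave-one-out argument of [10]. Draw $n+1$ points and put $b=(1+\varepsilon)d/n$. Call an index *good* if the other $n$ points form a design of loss at most $\varepsilon$, and let $N$ be the number of good indices.

Suppose $N\ge1$. The leverages $y_j^\top S_{n+1}^{-1}y_j$ then sum to $d$, and all of them are at most $b$. By the Sherman–Morrison formula, the leverage of a good index is at most $b/(1+b)$. Hence
$$d\le(n+1)b-\frac{Nb^2}{1+b}.$$
This also holds when $N=0$. Taking expectations,
$$\mathbb P(R_n\le\varepsilon)\le\Big(b-\frac d{n+1}\Big)\frac{1+b}{b^2}\le\frac dn\Big(\varepsilon+\frac1n\Big)\cdot\frac{2n^2}{d^2}=\frac{2(n\varepsilon+1)}d .\qquad∎$$

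## B Analysis of the extremal examples

### B.1 The second-order term

We use two known inequalities.

*Oliveira's inequality* [11, Thm. 3.1]. There is an absolute constant $C$ with the following property. If $M(\mu)=I$ and $\int\langle v,y\rangle^4d\mu(y)\le H$ for all unit $v$, then with probability at least $1-\delta'$,
$$\lambda_{\min}(\Sigma)\ge1-C\sqrt{H\,(d+2\log(2/\delta'))/n}.$$

*Bousquet's inequality* [2]. Let $U_i$ be i.i.d. centered vectors with $\|U_i\|\le b$ and $\mathbb E\langle v,U_1\rangle^2\le\sigma^2$ for all unit $v$. With probability at least $1-\exp(-t)$, the norm $Y=\|\sum_{i\le n}U_i\|$ satisfies
$$Y\le\mathbb EY+\sqrt{2t(n\sigma^2+2b\,\mathbb EY)}+bt/3 .$$

**Lemma B.1.** *Assume (H). Suppose that $M(\mu)=I$, $|\mathcal X|=O(d^2)$, $\max_{\mathcal X}|e|=o(1)$ and $\sup_{\|v\|=1}\int\langle v,y\rangle^4d\mu(y)=O(1)$. Then, with probability $1-o(\delta)$,*
$$R_n\le\max_{x\in\mathcal X}F_1(x)+(1+o(1))\frac dn .$$

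*Proof.* Oliveira's inequality gives $\lambda_{\min}(\Sigma)\ge1-o(1)$ with probability at least $1-d^{-a-1}$. By (1) and a union bound over $\mathcal X$, it remains to show, uniformly over fixed unit vectors $u$, that $\|n\Delta u\|\le(1+o(1))\sqrt{nd}$ with probability $1-O(d^{-a-3})$.

Write $\langle u,y_i\rangle y_i=V_i+V_i'$, where $V_i'$ is the part on the event $\{|\langle u,y_i\rangle|>n^{0.3}\}$. This event has probability $O(n^{-1.2})$. It occurs for $k=\lceil5(a+3)\rceil$ or more indices with probability $O(n^{-0.2k})=O(d^{-a-3})$. Otherwise $\|\sum_iV_i'\|=O(d)$. By Hölder's inequality, $n\|\mathbb EV_1'\|=O(n^{0.4})$. Both quantities are $o(\sqrt{nd})$.

Now apply Bousquet's inequality to $U_i=V_i-\mathbb EV_i$, with $t=(a+3)\log d$. Here $b=O(n^{0.3}\sqrt d)$, $\sigma^2=O(1)$, and $\mathbb EY\le(n\,\mathbb E\|V_1\|^2)^{1/2}\le(1+o(1))\sqrt{nd}$. The two deviation terms are $o(\sqrt{nd})$, which completes the proof. ∎

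### B.2 Proof of the upper bounds in Theorems 3.1 and 3.2

**Orthogonal arrays.** Four-wise independence gives $M(\mu)=I$ and $\int\langle v,y\rangle^4d\mu(y)\le3$ for unit $v$. Also $e=0$ and $|\mathcal X|\le4d^2$, so Lemma B.1 applies.

Each $F_1(x)$ is an average of $n$ i.i.d. centered variables, bounded above by 1 and of variance at most 2. Let $t=\log(8d^2/\delta)\sim\tau$. Bernstein's inequality and a union bound give $\max_xF_1(x)\le2\sqrt{t/n}+t/n$ with probability at least $1-\delta/2$. Therefore
$$\varepsilon_{n,\delta}\le(1+o(1))\Big(\frac dn+2\sqrt{\frac\tau n}\Big).$$
If $n\ll d^2/\log d$, the second term is negligible. If $n\gg d^2\log d$, it is asymptotic to $\frac2d\Psi(s)$ by Lemma A.1. In both cases the bound is at most $(1+o(1))\rho$. Since $\rho\le\rho^\star$, this proves case 2 of both theorems.

**Kerdock bases.** Fix $\Theta$ as in Definition 3.1, taking the values $\theta_l$ with probabilities $\alpha_l>0$. Since $\sum_l\alpha_l\theta_l=1$, we can split the $J$ bases into classes of sizes $J_l\sim\alpha_l\theta_lJ$. Give each basis $\mathcal B_j$ of class $l$ the probability $p_j=\alpha_l/J_l\sim2/(\theta_ld)$. With $t=\log(2dJ/\delta)\sim\tau$, put
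$$\pi_j=p_j\,\psi\Big(\frac{dt}{np_j}\Big),\qquad\bar\pi=\sum_jp_j\pi_j,\qquad c_j=1+\bar\pi-\pi_j .$$
In class $l$ we have $dt/(np_j)\sim s\theta_l$. By Lemma A.1 and (2),
$$\pi_j=O(\rho),\qquad\bar\pi\sim\frac2d\,\mathbb E\big[\psi(s\Theta)/\Theta\big].$$
For each $u\in\mathcal B_j$, take the experiment $\sqrt{dc_j}\,u$ and give it mass $p_j/d$. Then $M(\mu)=\sum_jp_jc_jI=I$.

We check the fourth moment condition of Lemma B.1. For each $j$, consider the traceless matrices that are diagonal in $\mathcal B_j$. These spaces are mutually orthogonal, because the bases are unbiased. For unit $v$, the projection of $vv^\top$ on the $j$-th space has squared Frobenius norm $\sum_{u\in\mathcal B_j}\langle u,v\rangle^4-1/d$. These numbers sum to at most 1, so
$$\int\langle v,y\rangle^4d\mu(y)\le\max_jc_j^2\cdot\big(1+d\max_jp_j\big)=O(1).$$

It remains to bound $F_1$. Let $N_u$ and $N_j$ count the draws of the direction $u$ and of the basis $\mathcal B_j$. For $u\in\mathcal B_j$, unbiasedness gives $u^\top S_nu=dc_jN_u+\sum_{k\ne j}c_kN_k$. Hence
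$$u^\top\Delta u=c_j\,\frac{N_j-dN_u}n+\Big(1-\frac1n\sum_kc_kN_k\Big).$$
The last bracket is an average of $n$ i.i.d. centered variables of size $O(\rho)$. By Hoeffding's inequality, it is $o(\rho)$ with probability $1-o(\delta)$. By Bernstein's inequality and (2), with probability $1-o(\delta)$, all $j$ satisfy
$$\frac{N_j}n\le p_j+O\Big(\sqrt{\frac{\log d}{dn}}+\frac{\log d}n\Big)=p_j+o(\rho).$$

The count $N_u$ is binomial with mean $\lambda=np_j/d$, so $\mathbb P(N_u<(1-b)\lambda)\le\exp(-\lambda h(b))$. Take $b=\psi(t/\lambda)$. Then either $\lambda h(b)=t$, or $b=1$ and the event is empty. Thus, with probability at least $1-\delta/2$, we have $dN_u/n\ge p_j-\pi_j$ for all $dJ$ directions.

On the intersection of these events, every experiment $x=\sqrt{dc_j}\,u$ satisfies
$$F_1(x)=c_j-1+c_j\,u^\top\Delta u\le c_j-1+\pi_j+o(\rho)=\bar\pi+o(\rho).$$
Lemma B.1 now gives
$$\varepsilon_{n,\delta}(\mathcal X,\mu)\le(1+o(1))\Big(\frac dn+\frac2d\,\mathbb E\big[\psi(s\Theta)/\Theta\big]\Big). \tag{16}$$

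For $\Theta=1$, all $c_j$ equal 1 and $\mu$ is uniform. The pair then depends only on $d$, and $\mu$ is G-optimal. So (16) proves case 1 of Theorem 3.1.

For Theorem 3.2, it suffices to consider subsequences along which $s$ converges in $[0,\infty]$. If the limit is 0 or $\infty$, take $\Theta=1$, since $\rho\sim\rho^\star$. Otherwise, apply (16) with a fixed $\Theta$ that comes arbitrarily close to the infimum defining $\Psi$ at the limit, and use the continuity of $\psi$ and $\Psi$. This proves case 1 of Theorem 3.2. ∎
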